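# A Sharp Content Threshold for the Three Forces of Position Bias in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-aware attention rollout attributes position bias to three forces: causal depth favors early tokens, while stronger residual paths and recency-favoring positional encodings favor late ones. These forces were proved for stochastically monotone attention, a property that arbitrarily small content logits can destroy. We determine how much content they tolerate. Let $\kappa$ be the largest factor by which the attention odds of two keys vary across queries, heads and layers, and let $\theta=1-\prod_{t<T}(1-\lambda_t)$ for a mixing schedule $\lambda_1,\dots,\lambda_T$. All three forces hold whenever $\kappa\le 1+1/\theta$, with no monotonicity assumption. For every schedule with $\theta>0$ and $0<\lambda_T<1$, all three can fail at any larger $\kappa$. The best constant valid for all schedules is therefore $2$. When heads have different slopes, no constant amount of content is safe. For $H$-head ALiBi with one very shallow head, at depth and length polynomial in $H$, we construct content logits of size $O(H^{-1/2})$ that reverse the residual and positional forces completely. Increasing the attention mixing, or flattening all slopes, takes the rollout mass on the first token from $1-o(1)$ to $o(1)$.

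## 1 Introduction

Causal Transformers weight their context unevenly. Attention rollout studies this bias by multiplying one stochastic matrix per layer (Abnar and Zuidema, 2020; Wu et al., 2025). Its appeal is that it predicts the direction in which an architectural change moves influence.

Herasimchyk et al. (2026) prove three such predictions. Adding a layer moves rollout mass toward the start of the context. Strengthening the residual path moves it toward the end, and so does adding a positional bias that favors recent keys. Their proofs assume that the attention kernels are stochastically monotone. They support this assumption by observing that corpus-averaged kernels violate it only slightly.

Attention on a given input depends on content, however, and any amount of content can break monotonicity. This leaves open whether the three forces persist once content is present, and whether they can fail by a large margin when it is small. We answer both questions within the rollout model.

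Our contributions are as follows:

- **The three forces without monotonicity.** They hold at every context length if the attention odds of any two keys vary by a factor of at most $1+1/\theta$ across queries, heads and layers. A factor of $2$ suffices for every depth and schedule.

- **A matching counterexample for each schedule.** If $\theta>0$ and $0<\lambda_T<1$, any larger factor allows all three forces to fail on three tokens. For content added to a key prior shared by all heads and layers, the largest logit range that is safe for all priors and schedules is exactly $\frac12\log 2$.

- **Complete reversal by vanishing content.** For $H$-head ALiBi with one head of slope $H^{-2}$, at polynomial depth and length, content logits of size $O(H^{-1/2})$ can make the residual and positional forces point the wrong way by a margin of $1-o(1)$. The kernels violate monotonicity by only $O(H^{-1/2})$.

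## 2 Related work

**Attention rollout and position bias.** The closest work is Herasimchyk et al. (2026), whose model we adopt and whose Propositions 4.2–4.4 are the three forces. They give a monotone kernel whose rollout is not U-shaped, but do not study the forces outside their monotonicity assumption. Wu et al. (2025) prove first-token collapse for attention-only rollout. Chowdhury (2026) computes the rollout of uniform causal attention. Huan and Yuan (2026) and Duerinckx et al. (2026) study U-shaped profiles in continuous-depth models. Biccari et al. (2026) and Rola (2026) analyze the contraction of rollout through the Dobrushin coefficient. These results concern the shape or contraction of one rollout, whereas ours concern the ordering of two.

**Comparison of Markov chains.** Stochastic monotonicity is the classical tool for ordering chains (Daley, 1968). The residual force says that skipping steps cannot speed up absorption. It is thus an analogue of the censoring inequality for monotone systems (Peres and Winkler, 2013; Fill and Kahn, 2013). Holroyd (2011) shows that censoring fails for colorings and lazy transpositions. Our parameter $\log\kappa$ is a diameter in the projective metric used by Birkhoff (1957). We are not aware of an earlier comparison theorem with a sharp threshold in this metric.

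**Transport by moving patterns.** Our second construction borrows two ideas. Interleaving dynamics can reverse their drift, as in Parrondo's paradox (Harmer and Abbott, 1999). A traveling wave can also bias a diffusing particle, as in stochastic Stokes drift (Jansons and Lythe, 1998).

## 3 Notation and problem setup

**Tokens, layers and heads.** There are $n$ tokens, $T$ layers and $H$ heads. Row $i$ of the head kernel $A^{(t,h)}$ is the softmax of finite logits $\ell^{(t,h)}_{ij}$ over the keys $j\le i$. The layer kernel is $A^{(t)}=\frac1H\sum_h A^{(t,h)}$. ALiBi (Press et al., 2022) uses $\ell_{ij}^{(t,h)}=s^{(t,h)}_{ij}-m_h(i-j)$, with content logits $s$ and slopes $m_h$.

**Residual mixing and rollout.** For a schedule $\lambda_t\in[0,1]$, put

$$R^{(t)}=(1-\lambda_t)I+\lambda_tA^{(t)},\qquad P^{(t)}=R^{(t)}\cdots R^{(1)},\qquad P^{(0)}=I.$$

The rollout mass on the first $k$ tokens is $F_t(k)=\sum_{j\le k}P^{(t)}_{nj}$. We also write

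$$\theta_t=1-\prod_{s=1}^{t}(1-\lambda_s),\qquad \theta=\theta_{T-1}.$$

**The three forces.** Given the kernels and the schedule, each of the following is required for every cutoff $k$.

- **(F1) Primacy.** $F_{t-1}(k)\le F_t(k)$ for $1\le t\le T$.
- **(F2) Residual recency.** Increasing any of the $\lambda_t$, with the kernels fixed, does not decrease $F_T(k)$.
- **(F3) Positional recency.** Adding logits $b^{(t,h)}_{ij}$ that are nondecreasing in $j$ does not increase $F_T(k)$.

Herasimchyk et al. prove (F1)–(F3) when every $A^{(t)}$ is *stochastically monotone*, meaning that $\sum_{j\le k}A^{(t)}_{ij}$ is nonincreasing in $i$ for each $k$.

**Odds ratio.** Regard row $i$ of a head kernel as a positive vector of length $i$. The *odds ratio* of the model is

$$\kappa=\max\frac{u_j/u_l}{v_j/v_l}.$$

The maximum is over all rows $u,v$ of all heads and layers, and all keys $j,l$ visible to both rows. Adding a term $\pi_j$ to every logit of key $j$ leaves $\kappa$ unchanged. Hence an ALiBi slope, an attention sink or any other key preference has no effect on $\kappa$ if all heads and layers share it.

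## 4 A sharp threshold for the three forces

**Theorem 4.1 (Odds-ratio threshold).** Fix $T\ge2$ and a schedule $\lambda_1,\dots,\lambda_T$.

1. If $(\kappa-1)\theta\le1$, then (F1), (F2) and (F3) hold.
2. Suppose $\theta>0$ and $0<\lambda_T<1$. For every $\kappa>1+1/\theta$ and every $n\ge3$, there are kernels with odds ratio $\kappa$ for which (F1), (F2) and (F3) all fail.

In (F2) and (F3), the hypothesis concerns only the model before the change. The larger schedule and the added positional logits are unrestricted.

The hypothesis is incomparable with monotonicity. Monotone kernels can have large $\kappa$, and every $\kappa>1$ admits nonmonotone kernels. The theorem can be applied to each input separately. If every input satisfies its hypothesis, the forces pass to the exact corpus average without a mean-field approximation.

**Why the constant is two.** Suppose one query attends to the prefix $\kappa$ times as strongly as an earlier query does. An extra layer can move rollout mass from the first query to the second. This exchanges one strong chance of reaching the prefix for two weak ones, which is a loss when $\kappa>2$. Part 1 says that no arrangement of tokens and layers does worse.

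For an infinite schedule with $0<\lambda_t<1$, the threshold for the forces to hold at every depth is $1+1/\lim_t\theta_t$. It equals $2$ exactly when $\sum_t\lambda_t=\infty$, which is the collapse side of the dichotomy of Herasimchyk et al.

**Corollary 4.2 (Content range).** Suppose that, up to row constants, $\ell^{(t,h)}_{ij}=\pi_j+s^{(t,h)}_{ij}$, and that the content logits in each row lie in an interval of length $M$. Then (F1)–(F3) hold if

$$M\le\tfrac12\log(1+1/\theta),$$

with $1/0=\infty$. For schedules as in Theorem 4.1(2), all three can fail for any larger $M$ and a suitable prior $\pi$. In particular, the largest range that is safe for all schedules and priors is $\frac12\log2$.

**Example (no positional encoding).** With $\pi=0$, range $\log 2$ already suffices for failure. Take $n=6$, $T=2$, $\lambda_1=1$ and $0<\lambda_2<1$. In layer 1, give rows $2$ to $5$ the weights $(1,2,\dots,2)$ and row $6$ the weights $(2,1,1,1,1,1)$. The first column of $A^{(1)}$ is then

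$$\left(1,\tfrac13,\tfrac15,\tfrac17,\tfrac19,\tfrac27\right).$$

In layer 2, give row $6$ the weights $(1,1,2,2,2,1)$ and make the other rows uniform. Row $6$ averages this column to $\frac27-\frac{2}{405}$, so all three forces fail by Lemma A.1(2).

## 5 Heads with different slopes: complete reversal

The failures above are small in absolute terms, and they need a constant amount of content. Both limitations disappear when the heads have different slopes.

**Theorem 5.1 (Complete reversal).** For every $\lambda\in(0,1)$ there are constants $C$ and $H_0$ with the following property. Let $H\ge H_0$ and $T\ge H^4$. Take any slopes $m_1,\dots,m_{H-1}\in[2^{-8},1]$ and $m_H=H^{-2}$, the same in every layer. Put $\delta=CH^3(\log T)/T$.

Then there are a context length $n\le2HT$ and content logits with $|s^{(t,h)}_{ij}|\le CH^{-1/2}$, of rank at most two in each head before masking, such that:

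1. With the constant schedule $\lambda_t=\lambda$, we have $F_T(1)\ge1-\delta$.
2. If every $\lambda_t$ is raised to $(1+H^{-1/2})\lambda$, then $F_T(1)\le\delta$.
3. If instead every slope is multiplied by $1-H^{-1/2}$, then $F_T(1)\le\delta$.

At $T=H^4$, the error $\delta$ tends to zero as $H$ grows. Parts 1 and 2 reverse (F2): more attention mixing undoes the collapse onto the first token. Parts 3 and 1 reverse (F3): steeper slopes cause that collapse.

**Mechanism.** The last row of the rollout is the law of a walk that starts at token $n$ and visits the layers from the top down. The $H-1$ steep heads make short steps, and the shallow head makes rare long jumps.

The content logits form a wave of wavelength about $\sqrt H$ that travels at the mean speed of the short steps. The wave draws the walk toward its crests, and it lengthens the jumps that start from a crest. Changing the mixing or the slopes makes the walk slip relative to the wave. The resulting loss in jump length exceeds the direct gain in speed.

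**Corollary 5.2.** In the setting of Theorem 5.1:

1. Every inequality in the definition of stochastic monotonicity holds up to an additive error $CH^{-1/2}$.
2. If $\delta<\frac12$, then (F1) fails when the context is truncated to a suitable initial segment.
3. One can keep a single head in each layer so that the three conclusions of Theorem 5.1 hold with $3\delta$ in place of $\delta$.

By part 3, a single-head model whose slope varies with the layer can undergo complete reversal with arbitrarily small content.

## 6 Discussion and limitations

**Scope.** Our results concern the rollout model, and make no claim about gradient influence or retrieval accuracy. They are worst-case statements, so a trained model with large $\kappa$ may still obey the forces. Theorem 5.1 is consistent with infinite-depth collapse at fixed length, because its context length grows with depth.

**Near-monotonicity.** Small violations of monotonicity give no guarantee that is uniform in depth and length, even if the violations are measured in the worst case.

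**Different slopes.** Theorem 5.1 uses one head much shallower than standard ALiBi heads, and its constants are far outside the practical range. It is an upper bound on the content that such models tolerate. We do not prove a matching positive result, and we leave open whether the order $H^{-1/2}$ is optimal.

## 7 Conclusion

The three forces of position bias do not require monotone attention. They hold up to the odds ratio $1+1/\theta$, and this threshold is sharp for every schedule with $\theta>0$ and $0<\lambda_T<1$. When slopes vary across heads or layers, vanishing content can reverse the residual and positional forces completely at large depth and length.

## Appendix A. Proofs of theoretical results

Appendix A.1 proves the threshold, and Appendix A.2 proves the complete reversal.

### A.1 Proofs of Section 4 (odds-ratio threshold)

Fix a cutoff $k$. Let $f^{(0)}$ be the indicator vector of $\{1,\dots,k\}$ and put $f^{(t)}=R^{(t)}f^{(t-1)}$, so that $F_t(k)=f^{(t)}_n$. Inequalities between vectors are entrywise.

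**Lemma A.1 (One-layer criterion).**

1. If $A^{(t)}f^{(t-1)}\ge f^{(t-1)}$ for all $t\le T$, then (F1) and (F2) hold at cutoff $k$.
2. If $0<\lambda_T<1$ and $(A^{(T)}f^{(T-1)})_n<f_n^{(T-1)}$, then all three forces fail.

*Proof.* (1) The hypothesis gives $f^{(t)}\ge f^{(t-1)}$, which is (F1). Let tildes refer to a larger schedule. If $\tilde f^{(t-1)}\ge f^{(t-1)}$, then

$$\tilde f^{(t)}\ge\tilde R^{(t)}f^{(t-1)}=f^{(t)}+(\tilde\lambda_t-\lambda_t)(A^{(t)}-I)f^{(t-1)}\ge f^{(t)}.$$

Induction gives (F2).

(2) Here $F_T(k)<F_{T-1}(k)$, and $F_T(k)$ strictly decreases when $\lambda_T$ increases. So (F1) and (F2) fail. Now add the bias $-m(i-j)$ to layer $T$ and let $m\to\infty$. Then $A^{(T)}\to I$, so the prefix mass tends to $F_{T-1}(k)>F_T(k)$. Hence (F3) fails. ∎

**Lemma A.2 (Completing the rows).** The rows of all head kernels can be extended to a finite family $\mathcal W$ of positive vectors of length $n$ such that

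$$u_jv_l\le\kappa\,u_lv_j\qquad(u,v\in\mathcal W,\ \ j,l\le n).\tag{1}$$

*Proof.* By the definition of $\kappa$, (1) holds wherever all four entries are defined. We add one entry at a time while preserving this.

Let $w$ be a shortest vector, of length $i<n$. Longer vectors exist, since row $n$ has full length. We need a value $w_{i+1}$ with

$$\frac{u_{i+1}w_j}{\kappa\,u_j}\le w_{i+1}\le\frac{\kappa\,v_{i+1}w_l}{v_l}$$

for all longer vectors $u,v$ and all $j,l\le i$. Multiplying $u_{i+1}v_j\le\kappa u_jv_{i+1}$ by $w_jv_l\le\kappa w_lv_j$ shows that every lower bound is at most every upper bound. So such a value exists. ∎

For $w\in\mathcal W$ and $f\in\mathbb R^n$, define

$$E_i^wf=\frac{\sum_{j\le i}w_jf_j}{\sum_{j\le i}w_j},\qquad L_i(f)=\min_{w\in\mathcal W}E_i^wf.$$

Since $(A^{(t)}f)_i$ is an average of such means,

$$L_i(f)\le(A^{(t)}f)_i\le\max_{w\in\mathcal W}E^w_if.\tag{2}$$

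**Lemma A.3 (Spread of the means).** Let $L=L_i(f)$. For all $u,v\in\mathcal W$,

$$E_i^uf-L\le(\kappa-1)\,E^v_i(f-L)_+.$$

*Proof.* We omit the index $i$. For nonnegative vectors $\phi,\chi$, multiply (1) by $\phi_j\chi_l$ and sum over $j,l\le i$. This gives

$$E^u\phi\cdot E^v\chi\le\kappa\,E^u\chi\cdot E^v\phi.\tag{3}$$

Put $\phi=(f-L)_+$ and $\chi=(L-f)_+$, and let $w$ attain $L$. Then $E^w\phi=E^w\chi$.

If this common value is zero, then $f=L$ on $\{1,\dots,i\}$ and the claim is trivial. Otherwise (3), applied to $u$ and $w$, gives $E^u\chi\ge E^u\phi/\kappa$. Taking the all-ones vector in place of $\chi$ in (3) gives $E^u\phi\le\kappa E^v\phi$. Therefore

$$E^uf-L=E^u\phi-E^u\chi\le(1-1/\kappa)E^u\phi\le(\kappa-1)E^v\phi.\qquad∎$$

**Descending vectors.** Call $f$ *descending* if $f_{i+1}\le L_i(f)$ for all $i<n$. Such a vector need not be monotone. However, $E^w_{i+1}f$ is a convex combination of $f_{i+1}$ and $E_i^wf$, so

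$$f_{i+1}\le E^w_{i+1}f\le E_i^wf\qquad(w\in\mathcal W).\tag{4}$$

Thus $L_i(f)$ is nonincreasing in $i$ and is at least $f_i$. By (2), a descending vector satisfies

$$(A^{(t)}f)_j\ge\max\{f_j,\,L_i(f)\}\qquad(j\le i).\tag{5}$$

The next lemma is the main step. It shows that the vectors $f^{(t)}$ stay descending, with a margin that the schedule gradually uses up.

**Lemma A.4 (Margin).** Assume $(\kappa-1)\theta\le1$, and put $c_t=1-(\kappa-1)\theta_t$. For all $t\le T-1$, $i<n$ and $v\in\mathcal W$,

$$E_i^vf^{(t)}-f^{(t)}_{i+1}\ \ge\ c_t\,E_i^v\big(f^{(t)}-L_i(f^{(t)})\big)_+.\tag{6}$$

In particular, $f^{(0)},\dots,f^{(T-1)}$ are descending.

*Proof.* For $t\le T-1$ we have $0\le c_t\le1$, so (6) implies that $f^{(t)}$ is descending. Also $c_0=1$ and

$$c_{t+1}=(1-\lambda_{t+1})c_t+\lambda_{t+1}(2-\kappa).$$

Let $t=0$. If $i<k$, both sides of (6) vanish. If $i\ge k$, then $f^{(0)}_{i+1}=0$ and $(f^{(0)}-L_i(f^{(0)}))_+\le f^{(0)}$, which gives (6).

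Now assume (6) at some $t<T-1$, and fix $i$ and $v$. Abbreviate

$$f=f^{(t)},\quad g=A^{(t+1)}f,\quad \lambda=\lambda_{t+1},\quad f'=(1-\lambda)f+\lambda g,\quad L=L_i(f),$$

and set

$$S=E^v_i(f-L)_+,\qquad Z=E_i^v(g-L).$$

By (5), $g_j-L\ge(f_j-L)_+$ for $j\le i$. Hence $Z\ge S$. By (2), (4) and Lemma A.3,

$$g_{i+1}\le\max_uE^u_{i+1}f\le\max_uE_i^uf\le L+(\kappa-1)S.$$

Combining this with the induction hypothesis gives

$$\begin{aligned}E_i^vf'-f'_{i+1}&\ge(1-\lambda)c_tS+\lambda\big(Z-(\kappa-1)S\big)\\&=c_{t+1}S+\lambda(Z-S)\\&\ge c_{t+1}\big((1-\lambda)S+\lambda Z\big).\end{aligned}$$

The last step uses $c_{t+1}\le1$ and $Z\ge S$.

Finally, (5) gives $f'\ge f$, so $L_i(f')\ge L$. By convexity of the positive part, and because $g\ge L$ on $\{1,\dots,i\}$,

$$E_i^v\big(f'-L_i(f')\big)_+\le E_i^v(f'-L)_+\le(1-\lambda)S+\lambda Z.$$

Since $c_{t+1}\ge0$, the last two displays give (6) at $t+1$. ∎

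**Proof of Theorem 4.1(1).** By Lemma A.4 and (5), we have $A^{(t)}f^{(t-1)}\ge f^{(t-1)}$ for $t\le T$. Lemma A.1 gives (F1) and (F2).

For (F3), let $f$ be descending, and consider row $i$ of one head, with completion $w$. For $2\le l\le i$, (4) gives $E^w_{l-1}f\ge E^w_if$. Hence the $w$-weighted mean of $f$ over $\{l,\dots,i\}$ is at most $E_i^wf$. For $l=1$ it equals $E_i^wf$.

If $b_{ij}$ is nondecreasing in $j$, then $j\mapsto e^{b_{ij}}$ is a nonnegative combination of the indicators of the sets $\{l,\dots,i\}$. The mean of $f$ under the biased row is therefore a convex combination of the means just bounded, and so is at most $E^w_if$.

Let tildes refer to the biased model. Averaging over heads gives $\tilde R^{(t)}f^{(t-1)}\le f^{(t)}$. If $\tilde f^{(t-1)}\le f^{(t-1)}$, it follows that

$$\tilde f^{(t)}\le\tilde R^{(t)}f^{(t-1)}\le f^{(t)}.$$

Induction gives (F3). ∎

**Proof of Theorem 4.1(2).** First let $n=3$ and $k=1$. Use identical heads, and let $\eta>0$ be small. The rows are proportional to:

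- $(\eta,1)$ for row $2$ in every layer;
- $(\kappa\eta,1,\eta)$ for row $3$ in layers $t<T$;
- $(\eta,1,\eta)$ for row $3$ in layer $T$.

The odds ratio is $\kappa$. Write $f^{(t)}=(1,x_t,y_t)$. Constants in $O(\cdot)$ may depend on $T$ and $\kappa$. We have $x_t,y_t=O(\eta)$, and for $t<T$,

$$\begin{aligned}x_t&=x_{t-1}+\lambda_t\eta+O(\eta^2),\\ y_t&=(1-\lambda_t)y_{t-1}+\lambda_t(x_{t-1}+\kappa\eta)+O(\eta^2).\end{aligned}$$

Subtracting, and using $x_0=y_0=0$, gives $y_t-x_t=(\kappa-1)\theta_t\eta+O(\eta^2)$. Therefore

$$(A^{(T)}f^{(T-1)})_3-f_3^{(T-1)}=\eta+x_{T-1}-y_{T-1}+O(\eta^2)=\big(1-(\kappa-1)\theta\big)\eta+O(\eta^2).$$

This is negative for small $\eta$, so Lemma A.1(2) applies.

For $n>3$, split the first token into $n-2$ tokens that share its weight equally and have uniform rows, and take $k=n-2$. Neither the odds ratio nor the calculation changes. ∎

**Proof of Corollary 4.2.** Each log odds ratio is a difference of two terms of the form $s_{ij}-s_{il}$. Hence $\kappa\le e^{2M}$, and Theorem 4.1(1) applies.

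The three-token example has the required form with $e^{\pi}=(\sqrt\kappa\,\eta,1,\eta)$, content $\pm\frac12\log\kappa$ on the first key, and zero content elsewhere. Its content range is $\frac12\log\kappa$. The last claim follows because $\theta\le1$ and $\theta$ can be arbitrarily close to $1$. ∎

### A.2 Proofs of Section 5 (complete reversal)

**Parameters.** Put $\omega=H^{-1/2}$ and $\mu=m_H=H^{-2}$. The three models of Theorem 5.1 have mixing coefficient $\alpha$ and slopes $\sigma m_h$, where

$$(\alpha,\sigma)\in\{(\lambda,1),\ ((1+\omega)\lambda,1),\ (\lambda,1-\omega)\}.$$

We call the first the *reference model*.

We will choose a small $\gamma\in(0,1]$ that depends only on $\lambda$, and we set $K=\gamma^{-2}$. We then take $H_0$ large enough that $K^2\omega\le1$, $\alpha\le1$ and $\sigma\ge\frac12$. Throughout, constants in $O(\cdot)$ depend only on $\lambda$. In particular, they do not depend on $\gamma$.

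Define

$$G(\sigma)=\frac1H\sum_{h<H}\frac1{e^{\sigma m_h}-1},\qquad \nu=\lambda G(1),\qquad \Delta=\frac{\alpha G(\sigma)-\nu}{\omega}.$$

Here $\nu$ will be the speed of the wave, and $\Delta$ measures how the walk slips relative to it. The reference model has $\Delta=0$.

In the second model $\Delta=\nu$. In the third, $\Delta=-\lambda G'(\sigma')$ for some $\sigma'\in[\frac12,1]$. Since $m_h\in[2^{-8},1]$ for $h<H$, in both cases $\Delta$ lies between two positive constants.

**Content logits.** Let $\varphi_r(i)=\omega(i+\nu r)$. In layer $t=T-r$, for $0\le r<T$, set

$$s^{(t,h)}_{ij}=\begin{cases}-\gamma\omega\,\sin\varphi_r(i)\,(-1)^{i-j},&h<H,\\[2pt]-K\omega\,\cos\varphi_r(i)\,\cos\big(\mu(i-j)\big),&h=H.\end{cases}$$

These logits are the same in all three models. They have rank at most two and satisfy $|s|\le K\omega\le1$.

**The rollout walk and the free walk.** The last row of $P^{(T)}$ is the law, after $T$ steps, of a walk started at $n$ whose step $r$ uses $R^{(T-r)}$. At each step the walk stays put with probability $1-\alpha$. Otherwise it picks a uniform head and samples a key.

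The *free walk* $X_r$ follows the same rule on $\mathbb Z$, with all keys $j\le i$ allowed. Write $d_r=X_r-X_{r+1}$ and $\Phi_r=\varphi_r(X_r)$, so that

$$\Phi_{r+1}=\Phi_r+\omega(\nu-d_r).$$

Let $\mathbb E_r$ denote expectation given $X_0,\dots,X_r$, and let $\mathrm i$ be the imaginary unit.

Let $\xi_r$ equal $d_r$ unless head $H$ is used at step $r$, in which case $\xi_r=0$. Let $V=O(1)$ be the variance of $\xi_r$ in the reference model with the content logits set to zero. The mean of $\xi_r$ in that model is $\nu$. Finally, put

$$\rho=\frac\lambda H\sum_{h<H}\frac{2e^{-m_h}}{(1+e^{-m_h})^2},\qquad a=\lambda+\frac V2.$$

Both $\rho$ and $a$ lie between positive constants.

**Lemma A.5 (One step).** In each of the three models, for $p\in\{1,2\}$,

$$\mathbb E_r\big[e^{\mathrm ip\Phi_{r+1}}-e^{\mathrm ip\Phi_r}\big]=-\omega^2e^{\mathrm ip\Phi_r}\Big(\lambda+\tfrac12p^2V+\mathrm ip\Delta+\mathrm ip\gamma\rho\sin\Phi_r\Big)+O(\omega^3).\tag{7}$$

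Moreover,

$$\mathbb E_r[d_r/H]=\lambda+\tfrac12\lambda K\omega\cos\Phi_r+O(\omega),\qquad \mathbb E_r[(d_r/H)^2]=O(H).\tag{8}$$

*Proof.* **Steep heads.** Under head $h<H$, the displacement $d\ge0$ has weights $q^de^{\beta(-1)^d}$, where $q=e^{-\sigma m_h}$ and $\beta=-\gamma\omega\sin\Phi_r$. The pair $(q,\beta)$ stays in a fixed compact subset of $(0,1)\times\mathbb R$. So the first three moments of $d$, and their first two derivatives in $(q,\beta)$, are $O(1)$.

At $\beta=0$, the displacement is geometric with mean $q/(1-q)$. Its parity is independent of $\lfloor d/2\rfloor$, and is odd with probability $q/(1+q)$. Hence the derivative of the mean in $\beta$ is

$$\operatorname{Cov}\big(d,(-1)^d\big)=-\frac{2q}{(1+q)^2}.$$

Taylor expansion and averaging over the heads give

$$\mathbb E_r\xi_r=\nu+\omega(\Delta+\gamma\rho\sin\Phi_r)+O(\omega^2),$$

$$\mathbb E_r(\xi_r-\nu)^2=V+O(\omega),\qquad \mathbb E_r|\xi_r-\nu|^3=O(1).$$

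Consequently,

$$\mathbb E_re^{\mathrm ip\omega(\nu-\xi_r)}=1-\omega^2\Big(\tfrac12p^2V+\mathrm ip\Delta+\mathrm ip\gamma\rho\sin\Phi_r\Big)+O(\omega^3).\tag{9}$$

**Shallow head.** Under head $H$, the displacement has weights $\psi(\mu d)$, where $\psi(x)=e^{-\sigma x+\beta\cos x}$ and $\beta=-K\omega\cos\Phi_r$. The functions $\psi$, $x\psi$ and $x^2\psi$ have total variation $O(1)$ on $[0,\infty)$. Their Riemann sums with mesh $\mu$ therefore differ from their integrals by $O(\mu)$.

For an exponential variable $x$ of mean one, $\operatorname{Cov}(x,\cos x)=-\frac12$. Since $|\sigma-1|\le\omega$ and $\beta^2\le\omega$, we obtain

$$\mathbb E[\mu d]=1-\tfrac12\beta+O(\omega),\qquad\mathbb E[(\mu d)^2]=O(1).$$

Head $H$ is used with probability $\alpha/H$, and $\mu H^2=1$. The steep heads contribute only $O(1)$ to the first two moments of $d_r$. This proves (8).

Summation by parts gives $\sum_d\psi(\mu d)e^{-\mathrm ip\omega d}=O(1/\omega)$, while $\sum_d\psi(\mu d)$ has order $1/\mu$. Under head $H$ we thus have $\mathbb E e^{-\mathrm ip\omega d}=O(\mu/\omega)$. Replacing $\xi_r$ by $d_r$ in (9) therefore adds

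$$\frac\alpha H\big(-e^{\mathrm ip\omega\nu}+O(\mu/\omega)\big)=-\lambda\omega^2+O(\omega^3).$$

Multiplying by $e^{\mathrm ip\Phi_r}$ proves (7). ∎

**Lemma A.6 (Speed gap).** For a suitable $\gamma$ and all large $H$, there is $u\in[\lambda/2,2]$ with the following property. For each model, each starting point and each $1\le S\le T$, with probability $1-O(H^3/S)$:

- $X_0-X_S\ge(u+\omega)HS$ in the reference model;
- $X_0-X_S\le(u-\omega)HS$ in the other two models.

*Proof.* Let $z_p=\frac1S\sum_{r<S}e^{\mathrm ip\Phi_r}$. Sum (7) over $r<S$. The left side becomes a telescoping sum, of modulus at most $2$, minus a martingale with bounded increments. Its $L^2$ norm is therefore $O(\sqrt S)$. Dividing by $S\omega^2$ gives

$$\Big(\lambda+\tfrac12p^2V+\mathrm ip\Delta\Big)z_p=-\frac{\mathrm ip\gamma\rho}{S}\sum_{r<S}e^{\mathrm ip\Phi_r}\sin\Phi_r+O(\omega)+N_p,\tag{10}$$

where $\mathbb E|N_p|^2=O(H^2/S)$. Summing (8) in the same way gives

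$$\frac{X_0-X_S}{HS}=\lambda+\tfrac12\lambda K\omega\operatorname{Re}z_1+O(\omega)+N_0,\tag{11}$$

where $\mathbb E N_0^2=O(H/S)$. By Chebyshev's inequality, $|N_0|,|N_1|,|N_2|\le\omega$ with probability $1-O(H^3/S)$. We work on this event.

For $p=2$, equation (10) gives $z_2=O(\gamma+\omega)$. For $p=1$, the identity $-\mathrm ie^{\mathrm i\Phi}\sin\Phi=\frac12(1-e^{2\mathrm i\Phi})$ gives

$$z_1=\frac{\gamma\rho\,(1-z_2)}{2(a+\mathrm i\Delta)}+O(\omega)=\frac{\gamma\rho}{2(a+\mathrm i\Delta)}+O(\gamma^2+\omega).$$

Substitute this into (11), and use $K\gamma^2=1$ and $K\omega\le1$. With $Q=\lambda\rho/(4\gamma)$, we get

$$\left|\frac{X_0-X_S}{HS}-\lambda-\omega\,\frac{Qa}{a^2+\Delta^2}\right|\le C_1\omega,$$

where $C_1$ depends only on $\lambda$.

The reference model has $\Delta=0$. In each of the other two models,

$$\frac1a-\frac{a}{a^2+\Delta^2}=\frac{\Delta^2}{a(a^2+\Delta^2)}\ge c_1$$

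for a constant $c_1>0$ that depends only on $\lambda$. Choose $\gamma$ so small that $Qc_1\ge2C_1+2$, and set

$$u=\lambda+\omega\,(Q/a-C_1-1).$$

Both inequalities follow, and $u\in[\lambda/2,2]$ for large $H$. ∎

**Proof of Theorem 5.1.** Set

$$n=\lceil uHT\rceil,\qquad k=\lceil4H^2\log T\rceil.$$

Then $n\le2HT$. Since $T\ge H^4$, we also have $k<\omega HT$ for large $H$.

*Coupling.* At a position $i>k$, the step of the rollout walk under a given head is the free step conditioned on $d<i$. All slopes are at least $\mu/2$, and $|s|\le1$. The excluded event therefore has probability at most $e^2e^{-\mu k/2}\le e^2T^{-2}$. So the two walks can be coupled to agree up to and including their first step to a position at most $k$, except with probability $O(1/T)$.

*Parts 2 and 3.* By Lemma A.6, with probability $1-O(H^3/T)$,

$$X_T\ge n-(u-\omega)HT\ge\omega HT>k.$$

The free walk never increases, so it stays above $k$ throughout. By the coupling, $F_T(1)=O(H^3/T)$.

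*Part 1.* Let $T_1=\lfloor\omega T/4\rfloor$ and $S=T-T_1$. Since $u+\omega\le3$,

$$(u+\omega)HS\ge uHT+\tfrac14\omega HT\ge n.$$

By Lemma A.6 and the coupling, the rollout walk is at a position at most $k$ by step $S$, with probability $1-O(H^3/T)$.

At any position $i\ge2$, a steep head gives key $i-1$ at least $e^{-3}$ times the weight of key $i$. Each step therefore moves the walk down with probability bounded below by a positive constant. The time needed to go from a position at most $k$ to token $1$ is dominated by a sum of $k$ geometric variables of mean $O(1)$.

By Markov's inequality, the remaining $T_1$ steps are insufficient with probability at most $O(k/T_1)=O(H^{5/2}(\log T)/T)$. Token $1$ is absorbing, so

$$F_T(1)\ge1-O\big(H^3(\log T)/T\big).$$

Taking $C\ge K$ large enough completes the proof. ∎

**Proof of Corollary 5.2.** (1) Without content, the rows of an ALiBi head are normalized truncations of the single vector $(e^{m_hj})_j$. Hence the head is stochastically monotone.

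Now multiply the content logits by $x\in[0,1]$. The derivative in $x$ of any prefix mass is the covariance of an indicator with $s_{i\cdot}$, which has absolute value at most $\frac12\max|s|$. A difference of two prefix masses therefore changes by at most $\max|s|\le CH^{-1/2}$. Averaging over heads preserves this bound.

(2) If $\delta<\frac12$, then (F2) fails in the reference model at cutoff $1$. By Lemma A.1(1), there are $t$ and $i$ with $(A^{(t)}f^{(t-1)})_i<f_i^{(t-1)}$. By causality, truncating the context to its first $i$ tokens leaves these entries unchanged. In the truncated model, $F_t(1)<F_{t-1}(1)$.

(3) Choose one head per layer, independently and uniformly, and use the same choices in all three models. By independence, the expected single-head rollout equals the head-averaged rollout. Consider the sum of $1-F_T(1)$ in the reference model and $F_T(1)$ in each of the other two. Its expectation is at most $3\delta$. For some choice of heads the sum is therefore at most $3\delta$, and so is each of its three nonnegative terms. ∎
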